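# $P_1$ finite element methods for state-constrained elliptic optimal control on nonconvex domains: error estimates without mesh grading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two $P_1$ finite element methods, one with mass lumping, for the distributed control of Poisson's equation under a pointwise state constraint that is inactive on the boundary. On every Lipschitz polygon or polyhedron, the $L_2$ errors of the control and the state are $O(h|\ln h|^{1/2})$ for quasi-uniform meshes, and $O(h)$ for uniform refinements of any fixed triangulation. For a smoother bound, uniform meshes and a growth condition at the contact set, we obtain orders up to $\min(3/2,2\alpha)$, where $\alpha$ is the index of elliptic regularity. Two-dimensional examples show that, for the control, the first two estimates and the corner term in the third are sharp.

**Keywords:** elliptic optimal control; pointwise state constraints; nonconvex domains; pollution effect; $P_1$ finite element; mass lumping.

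## 1. Introduction

Let $\Omega\subset\mathbb R^d$ $(d=2,3)$ be a bounded Lipschitz polygon or polyhedron. Given $y_d\in L_2(\Omega)$, $g\in H^4(\Omega)$ and $\beta>0$, we seek the pair $(\bar y,\bar u)\in H^1(\Omega)\times L_2(\Omega)$ that minimizes
$$\tfrac12\|y-y_d\|_{L_2(\Omega)}^2+\tfrac\beta2\|u\|_{L_2(\Omega)}^2\tag{1.1}$$
subject to
$$-\Delta y=u\ \text{ in }\Omega,\qquad y=g\ \text{ on }\partial\Omega,\qquad y\le\psi\ \text{ in }\Omega.\tag{1.2}$$
The bound satisfies $\psi\in C(\bar\Omega)\cap W^{2,\infty}_{\rm loc}(\Omega)\cap H^3_{\rm loc}(\Omega)$ and $\psi>g$ on $\partial\Omega$.

The states lie in $g+\mathring E$, where $\mathring E=\{z\in H^1_0(\Omega):\Delta z\in L_2(\Omega)\}$. This space embeds in $H^{1+\alpha}(\Omega)\subset C(\bar\Omega)$ for some $\alpha\in(\frac12,1]$, and $\alpha<1$ if $\Omega$ is not convex (cf. Grisvard, 1985; Dauge, 1988).

For problems of this type on smooth or convex domains, Deckelnick & Hinze (2007) and Meyer (2008) proved that the control converges with every order below $2-d/2$. Casas *et al.* (2014) obtained $O(h|\ln h|)$. The work closest to ours is Brenner, Sung & Gedicke (2020), cited below as BSG. For two $P_1$ methods on general polygons and polyhedra, their Theorems 5.4 and 6.1 give
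$$\|\bar u-\bar u_h\|_{L_2(\Omega)}+\|\bar y-\bar y_h\|_{H^1(\Omega)}\le C\big(h|\ln h|^{1/2}+h^\tau\big),\tag{1.3}$$
with $\tau=\alpha$ on quasi-uniform meshes and $\tau=1$ on graded meshes in two dimensions. This approach has been extended to general state equations and discontinuous Galerkin methods (Brenner *et al.*, 2021, 2023; Liu *et al.*, 2023). The bound in the last of these papers still has the form (1.3).

The term $h^\tau$ is natural for the $H^1$ error of the state. We show that it can be removed from the error of the control. Let $R_h\bar y$ be the Ritz projection of $\bar y$ and put
$$\mathcal E_h=\|\bar u-\bar u_h\|_{L_2(\Omega)}+\|\bar y-\bar y_h\|_{L_2(\Omega)}+|R_h\bar y-\bar y_h|_{H^1(\Omega)}+\|R_h\bar y-\bar y_h\|_{L_\infty(\Omega)}.$$
For both methods of BSG and for $d=2,3$ we prove the following.

**(a)** Under the hypotheses of (1.3), $\mathcal E_h\le Ch|\ln h|^{1/2}$ (Theorem 5.3).

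**(b)** On uniform refinements of an arbitrary fixed triangulation, $\mathcal E_h\le Ch$, with no further assumption on the data or the solution. More generally, this holds under a mesh condition that involves only quadratic polynomials near the contact set (Theorem 5.3).

**(c)** Suppose that, near the contact set, the mesh is a lattice, $\psi\in H^4$, and $\psi-\bar y$ grows at most like the power $2s\in(2,3]$ of the distance to that set. Then $\mathcal E_h\le C(h^s+h^{2\tau})$. For the method with mass lumping we also require a uniformly refined mesh (Theorem 5.4).

Thus on an L-shaped polygon or prism with uniformly refined meshes, the proven order for the control rises from $\frac23-\epsilon$ to $1$. For $d=2$ we also show that (a), (b) and the corner term in (c) are sharp for the control. In particular, the control in the L-shaped Example 7.4 of BSG converges on uniform meshes with order exactly $\frac43$.

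In BSG a feasible comparison function is obtained by lowering $R_h\bar y$ by its interior maximum norm error. That error contains the corner pollution $h^{2\tau}$, and it enters the final estimate under a square root. We use instead that the pollution is discrete harmonic near the contact set. It can therefore be cut off there at a cost proportional to its $L_2$ norm (Lemma 4.2). Since $2\tau>1$, what remains is a local approximation problem.

Sections 2 and 3 describe the continuous and the discrete problems, and Section 4 collects the finite element tools. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 contains concluding remarks.

The mesh size is always assumed to be sufficiently small. The positive constants $C$ and $c$ may depend on the data and on the family of meshes, but not on $h$.

## 2. The continuous problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$, $\|\cdot\|_A$ for the norm of $L_2(A)$, and $|\cdot|_1$ for the seminorm of $H^1(\Omega)$. Let $\gamma=\psi-\bar y\ge0$. The contact set $\mathfrak C=\{\gamma=0\}$ is a compact subset of $\Omega$.

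### 2.1 Optimality conditions

The following facts are taken from Section 2 of BSG, where the interior regularity is derived from Frehse (1971, 1973). The solution is unique and satisfies
$$\bar y\in W^{2,\infty}_{\rm loc}(\Omega)\cap H^3_{\rm loc}(\Omega),\qquad \bar u\in H^1_0(\Omega).\tag{2.1}$$
There is a finite measure $\nu\ge0$ supported in $\mathfrak C$ such that
$$\beta(\nabla\bar u,\nabla v)+(\bar y-y_d,v)+\int v\,d\nu=0\qquad\forall v\in H^1_0(\Omega)\cap C(\bar\Omega).\tag{2.2}$$
Conversely, a feasible pair with these properties is optimal.

**Remark 2.1.** BSG assume $\psi\in W^{2,\infty}(\Omega)\cap H^3(\Omega)$. To reduce to that case, replace $\psi$ by $\theta\psi+(1-\theta)\max\psi$, where $\theta\in C_c^\infty(\Omega;[0,1])$ equals $1$ near $\mathfrak C$. If $y$ satisfies the new constraint, then $\bar y+t(y-\bar y)\le\psi$ for small $t>0$. By convexity, $\bar y$ remains optimal.

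### 2.2 A splitting of $\bar u$

Fix an open set $G$ with $\mathfrak C\subset G\Subset\Omega$ and a function $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\bar G$. Whenever a hypothesis is imposed on a neighbourhood of $\mathfrak C$, we take $\operatorname{supp}\chi$ inside that neighbourhood. Put
$$y_0=\chi\bar y\in W^{2,\infty}(\mathbb R^d)\cap H^3(\mathbb R^d),\qquad u_0=-\Delta y_0,\qquad u_1=\bar u-u_0.$$
By (2.2), $\beta\Delta^2\bar y=y_d-\bar y-\nu$ in $\Omega$. The difference $\Delta^2y_0-\chi\Delta^2\bar y$ involves at most three derivatives of $\bar y$, so (2.1) gives
$$\beta\Delta^2y_0+\nu\in L_2(\mathbb R^d),\qquad u_1\in\mathring E.\tag{2.3}$$

### 2.3 Higher regularity of $y_0$

This subsection is needed only for (c). For small $r>0$ let
$$m(r)=\int\max_{|x'-x|\le r}\gamma(x')\,d\nu(x).$$
Since $\gamma$ and $\nabla\gamma$ vanish on $\mathfrak C$, we always have $m(r)\le Cr^2$. For $1<s\le\frac32$ we consider the condition

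**(D$_s$)** $\psi\in H^4$ near $\mathfrak C$, and $m(r)\le Cr^{2s}$ for small $r$.

The bound on $m$ holds if $\gamma\le C\operatorname{dist}(\cdot,\mathfrak C)^{2s}$. No smoothness of $\partial\mathfrak C$ is required.

**Lemma 2.2.** Assume (D$_s$). Let $\varrho_r=r^{-d}\varrho(\cdot/r)$, where $\varrho\ge0$ is a smooth radial mollifier supported in the unit ball. Then, for small $r$,
$$r^2\|y_0*\varrho_r\|_{H^4(\mathbb R^d)}+r\|y_0-y_0*\varrho_r\|_{H^3(\mathbb R^d)}\le Cr^s.\tag{2.4}$$

*Proof.* Near $\mathfrak C$ we have $\nu=\beta\Delta^2\gamma+f$ with $f=y_d-\bar y-\beta\Delta^2\psi\in L_2$. Hence
$$\begin{aligned}\|\nu*\varrho_r\|^2&=\beta\int\gamma*\Delta^2(\varrho_r*\varrho_r)\,d\nu+(f*\varrho_r,\nu*\varrho_r)\\&\le Cr^{-4}m(2r)+C\|\nu*\varrho_r\|.\end{aligned}$$
Thus $\|\nu*\varrho_r\|\le Cr^{s-2}$, and (2.3) gives the bound for the first term in (2.4).

We have $\hat\varrho(\xi)=\int\varrho(x)\cos(x\cdot\xi)\,dx\ge\frac12$ for $|\xi|\le1$. The bound just proved therefore implies the first of the estimates
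$$\int_{|\xi|\le R}|\xi|^8|\hat y_0|^2\,d\xi\le CR^{4-2s},\qquad\int_{|\xi|>R}|\xi|^6|\hat y_0|^2\,d\xi\le CR^{2-2s}$$
for large $R$. The second follows from the first by summing over dyadic annuli, because $s>1$. Taking $R=1/r$ and using $|1-\hat\varrho(r\xi)|\le\min(2,r|\xi|)$ bounds the second term in (2.4). $\square$

## 3. The discrete problems

### 3.1 Triangulations

As in BSG, $\mathcal T_h$ is a shape-regular simplicial triangulation with maximal diameter $h$. It is quasi-uniform or, if $d=2$, possibly graded towards the reentrant corners. In both cases the elements that meet a fixed compact subset of $\Omega$ have diameters comparable to $h$.

Let $V_h$ be the continuous $P_1$ space, $\mathring V_h=V_h\cap H^1_0(\Omega)$, $I_h$ the nodal interpolation operator and $\lambda_p$ the hat function at the vertex $p$. We denote by $\tau\in(\frac12,1]$ any exponent for which
$$|\zeta-I_h\zeta|_1\le Ch^\tau\|\Delta\zeta\|\qquad\forall\zeta\in\mathring E.\tag{3.1}$$
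The values in (1.3) are admissible. On a nonconvex polygon with largest angle $\omega$ and quasi-uniform meshes, so is $\tau=\pi/\omega$. This follows by writing $\zeta$ as an $H^2$ function plus the corner singular functions (Grisvard, 1985) and interpolating each part.

### 3.2 $P_1$ finite element methods

For $v,w\in V_h$ let $[v,w]=(v,w)$ in the *first method*, and let $[v,w]=\int_\Omega I_h(vw)\,dx$ in the *second method*, which uses mass lumping. In both cases (cf. Thomée, 2006, Chapter 15)
$$c\|v\|^2\le[v,v]\le C\|v\|^2,\qquad|(v,w)-[v,w]|\le Ch^2|v|_1|w|_1.\tag{3.2}$$
Define $D_h:H^1(\Omega)\to\mathring V_h$ and $P_h:L_2(\Omega)\to\mathring V_h$ by
$$[D_h\zeta,w]=-(\nabla\zeta,\nabla w),\qquad[P_hf,w]=(f,w)\qquad\forall w\in\mathring V_h.$$
The discrete state $\bar y_h$ minimizes $\frac12\|y_h-y_d\|^2+\frac\beta2[D_hy_h,D_hy_h]$ over
$$K_h=\{y_h\in I_hg+\mathring V_h:\ y_h\le I_h\psi\},$$
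and the discrete control is $\bar u_h=-D_h\bar y_h$.

### 3.3 Discrete optimality conditions

The minimizer satisfies
$$(\bar y_h-y_d,y_h-\bar y_h)+\beta[D_h\bar y_h,D_h(y_h-\bar y_h)]\ge0\qquad\forall y_h\in K_h.\tag{3.3}$$
Call a vertex $p$ *active* if $\bar y_h(p)=\psi(p)$. By the Karush–Kuhn–Tucker theorem, there is a measure $\nu_h\ge0$ carried by the active vertices such that
$$\beta(\nabla\bar u_h,\nabla v)+(\bar y_h-y_d,v)+\int v\,d\nu_h=0\qquad\forall v\in\mathring V_h.\tag{3.4}$$

## 4. Preliminary estimates

For an open set $U\subset\Omega$ we measure the discrete Laplacian on $U$ by
$$\langle\zeta\rangle_U=\sup\{(\nabla\zeta,\nabla w):\ w\in\mathring V_h,\ \|w\|\le1,\ w(p)=0\text{ for all vertices }p\notin U\}.$$
With $\simeq$ denoting equivalence uniformly in $h$, (3.2) gives $\|D_h\zeta\|\simeq\langle\zeta\rangle_\Omega$ for both methods, and
$$\langle\zeta\rangle_U^2\simeq h^{-d}\sum_{p\in U}(\nabla\zeta,\nabla\lambda_p)^2\qquad\text{if }U\Subset\Omega.\tag{4.1}$$

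### 4.1 The Ritz projection

The Ritz projection is defined by $(\nabla(\zeta-R_h\zeta),\nabla w)=0$ for all $w\in\mathring V_h$. Here $R_h\zeta\in\mathring V_h$ if $\zeta\in H^1_0(\Omega)$, and $R_h\bar y\in I_hg+\mathring V_h$. Thus
$$D_hR_h\bar y=D_h\bar y=-P_h\bar u.\tag{4.2}$$
The error $e=\bar y-R_h\bar y$ is $O(h^2)$ on $\partial\Omega$, and gradients of functions in $\mathring E$ have traces in $L_2(\partial\Omega)$. Green's formula therefore gives
$$-(e,\Delta\zeta)=(\nabla e,\nabla(\zeta-R_h\zeta))+O(h^2)\|\Delta\zeta\|\qquad\forall\zeta\in\mathring E.\tag{4.3}$$
From (2.3), (3.1) and this duality we obtain the standard estimates
$$|\bar y-R_h\bar y|_1\le Ch^\tau,\qquad\|\bar y-R_h\bar y\|+\|u_1-R_hu_1\|\le Ch^{2\tau}.\tag{4.4}$$
Lemmas 4.1 and 4.2 of BSG state that
$$\|v\|_{L_\infty(\Omega)}+|v|_1\le C\|D_hv\|\quad\forall v\in\mathring V_h,\qquad\lim_{h\to0}\|\bar y-R_h\bar y\|_{L_\infty(\Omega)}=0.\tag{4.5}$$
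We also use the interior estimate of Schatz & Wahlbin (1977): for $A\Subset U\Subset\Omega$,
$$\|\zeta-R_h\zeta\|_{L_\infty(A)}\le C\big(h^2|\ln h|\,\|\zeta\|_{W^{2,\infty}(U)}+\|\zeta-R_h\zeta\|_U\big).\tag{4.6}$$

### 4.2 Localization

The first lemma is a form of the local energy estimate of Nitsche & Schatz (1974). Its proof follows Demlow *et al.* (2011).

**Lemma 4.1.** Let $A\subset U\subset\Omega$ be open and $v\in V_h$. Assume either that $A\Subset U$, or that $v\in\mathring V_h$ and $\operatorname{dist}(A,\Omega\setminus U)>0$. Then
$$\|\nabla v\|_A\le C(\|v\|_U+\langle v\rangle_U).$$

*Proof.* Let $\theta\in C^\infty(\bar\Omega)$ equal $1$ on $A$ and vanish near the closure of $\Omega\setminus U$. In the first case let it also vanish near $\partial\Omega$. Then $w=I_h(\theta^2v)\in\mathring V_h$ vanishes at the vertices outside $U$, and $\|w\|\le C\|v\|_U$. On an element $T$ of diameter $h_T$,
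$$|\theta^2v-w|_{H^1(T)}\le Ch_T|\theta^2v|_{H^2(T)}\le Ch_T(\|\theta\nabla v\|_T+\|v\|_T).$$
With the inverse estimate $h_T\|\nabla v\|_T\le C\|v\|_T$ we find
$$\begin{aligned}\|\theta\nabla v\|^2&=(\nabla v,\nabla w)+(\nabla v,\nabla(\theta^2v-w))-2(\theta\nabla v,v\nabla\theta)\\&\le C\|v\|_U\big(\langle v\rangle_U+\|v\|_U+\|\theta\nabla v\|\big).\end{aligned}$$
Young's inequality completes the proof. $\square$

**Lemma 4.2.** Let $U\subset\Omega$ be open and $\theta\in C_c^\infty(U)$. Then
$$\|D_hI_h(\theta v)\|\le C(\|v\|_U+\langle v\rangle_U)\qquad\forall v\in V_h.$$

*Proof.* Choose an open set $A$ with $\operatorname{supp}\theta\subset A\Subset U$, and let $w\in\mathring V_h$. Integration by parts gives
$$(\nabla(\theta v),\nabla w)=(\nabla v,\nabla(\theta w))-(2\nabla\theta\cdot\nabla v+v\Delta\theta,w).$$
Replacing $\theta v$ and $\theta w$ by their interpolants causes an error of at most
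$$C\sum_{T\subset A}h_T\|v\|_{H^1(T)}\|w\|_{H^1(T)}\le C\|v\|_{H^1(A)}\|w\|.$$
Moreover, $|(\nabla v,\nabla I_h(\theta w))|\le C\langle v\rangle_U\|w\|$. Hence $\langle I_h(\theta v)\rangle_\Omega\le C(\langle v\rangle_U+\|v\|_{H^1(A)})$, and Lemma 4.1 applies. $\square$

The next lemma shows that functions supported away from the boundary suffer no pollution.

**Lemma 4.3.** Let $S\subset\Omega$ be compact. For all $\zeta\in H^1_0(\Omega)$ supported in $S$,
$$\|\zeta-R_h\zeta\|\le Ch|\zeta-R_h\zeta|_1.$$

*Proof.* Let $v=\zeta-R_h\zeta$, and let $z\in\mathring E$ solve $-\Delta z=v$. Put $3r=\operatorname{dist}(S,\partial\Omega)$. Let $A$ and $U$ be the sets of points of $\Omega$ at distance less than $r$ and $2r$ from $\partial\Omega$. Interior $H^2$ regularity and (3.1) give
$$\|v\|^2=(\nabla v,\nabla(z-I_hz))\le C\big(h\|\nabla v\|_{\Omega\setminus A}+h^\tau\|\nabla v\|_A\big)\|v\|.$$
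On $U$ we have $v=-R_h\zeta$, and $\langle R_h\zeta\rangle_U=0$. So $\|\nabla v\|_A\le C\|v\|$ by Lemma 4.1, and the last term can be absorbed. $\square$

### 4.3 Structured meshes

The Kuhn triangulation of $\mathbb R^d$ is cut out by the hyperplanes $x_i\in\mathbb Z$ and $x_i-x_j\in\mathbb Z$ $(i\ne j)$. It is invariant under integer translations and under $x\mapsto-x$. The *$n$th uniform refinement* of a triangulation subdivides each simplex by an affine copy of the Kuhn triangulation of $\{n\ge x_1\ge\dots\ge x_d\ge0\}$ (cf. Bey, 2000). For $d=2$ and $n=2^j$ this is the usual repeated subdivision into four similar triangles.

We call $p$ a *lattice vertex* if the patch of elements around $p$ is an affine image of the patch around a vertex of the Kuhn triangulation. We consider two conditions on a fixed open neighbourhood $U\Subset\Omega$ of $\mathfrak C$.

**(Q)** For each quadratic polynomial $q$ there are $q_h\in V_h$ with $\|q-q_h\|_{L_\infty(U)}\le Ch^2$ and $\langle q-q_h\rangle_U\le Ch$.

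**(L)** All vertices in $U$ are lattice vertices.

For a vertex $p\in U$ define the truncation error $t_p(\zeta)=(\nabla(\zeta-I_h\zeta),\nabla\lambda_p)$. The interpolation error estimate gives, for $j=2$,
$$|t_p(\zeta)|\le Ch^{d/2+j-2}|\zeta|_{H^j(B(p,h))}.\tag{4.7}$$
The cancellations in the next lemma are familiar from superconvergence theory (cf. Bank & Xu, 2003; Brandts & Křížek, 2003).

**Lemma 4.4.** At lattice vertices, (4.7) also holds for $j=3,4$. Condition (Q) holds if, in a fixed neighbourhood of $\mathfrak C$, the meshes coincide with

1. dilations of a fixed periodic triangulation of $\mathbb R^d$, or
2. uniform refinements of a fixed triangulation.

*Proof.* In case 1, $q-I_hq$ is periodic, because a translation changes $q$ by an affine function. Let $z_h$ be its Ritz projection onto the periodic $P_1$ functions with mean zero. By scaling, $|z_h|\le Ch^2$. The function $q_h=I_hq+z_h$ satisfies $(\nabla(q-q_h),\nabla\lambda_p)=0$ for all $p$, which gives (Q).

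An affine image of the Kuhn triangulation has one vertex per period, so in that case $z_h=0$. Hence $t_p$ vanishes on quadratics at a lattice vertex $p$. It also vanishes on homogeneous cubics in $x-p$, which are odd about $p$, since the patch is symmetric and $\lambda_p$ is even. The Bramble–Hilbert lemma gives (4.7) for $j=3,4$.

In case 2 take $q_h=I_hq$. Vertices inside a coarse simplex are lattice vertices. Next let $p$ lie in the relative interior of a coarse facet. We may assume that $q$ is a homogeneous quadratic in $x-p$. The patch of $p$ consists of two parts, each of which is half of a lattice patch. On a full lattice patch the integrand of $t_p(q)$ is even about $p$ and has integral zero. Its integral over either half is therefore zero, and $t_p(q)=0$.

There remain $O(h^{2-d})$ vertices, at which $|t_p(q)|\le Ch^d$. By (4.1), $\langle q-I_hq\rangle_U^2\le Ch^{-d}h^{2-d}h^{2d}=Ch^2$. $\square$

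### 4.4 Estimates for $\bar y$ and $\bar u$

We pass from quadratics to $y_0$ by means of correctors, as in homogenization theory.

**Lemma 4.5.** Under (Q) there is $y_{0,h}\in V_h$ such that
$$\|y_0-y_{0,h}\|_{L_\infty(G)}\le Ch^2,\qquad\langle y_0-y_{0,h}\rangle_G\le Ch.$$

*Proof.* Let $q^{ij}=x_ix_j/2$ and $z^{ij}=q^{ij}_h-I_hq^{ij}$, so that $|z^{ij}|\le Ch^2$ on $U$. Let $c_{ij}(x)$ be the mean of $\partial_i\partial_jy_0$ over $B(x,h)$, and set
$$y_{0,h}=I_h\Big(y_0+\sum_{i,j}c_{ij}z^{ij}\Big).$$
The first estimate holds because $y_0\in W^{2,\infty}$, which also makes the $c_{ij}$ uniformly bounded.

For a vertex $p\in G$ put $q=\sum_{i,j}c_{ij}(p)q^{ij}$ and $B=B(p,2h)$. Then
$$\begin{aligned}(\nabla(y_0-y_{0,h}),\nabla\lambda_p)={}&t_p(y_0-q)-\sum_{i,j}\big(\nabla I_h((c_{ij}-c_{ij}(p))z^{ij}),\nabla\lambda_p\big)\\&+\sum_{i,j}c_{ij}(p)(\nabla(q^{ij}-q^{ij}_h),\nabla\lambda_p).\end{aligned}$$
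Poincaré's inequality gives
$$|y_0-q|_{H^2(B)}+h^{d/2}\max_{|x-p|\le h}|c_{ij}(x)-c_{ij}(p)|\le Ch|y_0|_{H^3(B)}.$$
The first two terms in the identity are therefore bounded by $Ch^{d/2+1}|y_0|_{H^3(B)}$. The balls $B$ have bounded overlap, so (4.1) and (Q) yield
$$\langle y_0-y_{0,h}\rangle_G\le Ch|y_0|_{H^3(\mathbb R^d)}+C\sum_{i,j}\langle q^{ij}-q^{ij}_h\rangle_U\le Ch.\qquad\square$$

The part of the error that does not involve the constraint is
$$\eta_h=\|\bar y-R_h\bar y\|+\|\bar u-R_h\bar u\|+\|\bar u-P_h\bar u\|.$$

**Lemma 4.6.** For both methods, $\eta_h\le Ch$. Under (D$_s$) the first method satisfies $\eta_h\le C(h^s+h^{2\tau})$. So does the second, if in addition (L) holds and the $\mathcal T_h$ are uniform refinements of a fixed triangulation of $\Omega$.

*Proof.* By (4.4) and Lemma 4.3,
$$\|\bar y-R_h\bar y\|+\|\bar u-R_h\bar u\|\le C\big(h^{2\tau}+h|u_0-R_hu_0|_1\big).\tag{4.8}$$
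The right-hand side is always $O(h)$. Under (D$_s$), Lemma 2.2 gives a decomposition
$$u_0=u'+u'',\qquad u'=u_0*\varrho_h,\qquad h^2|u'|_{H^2(\Omega)}+h|u''|_1\le Ch^s.\tag{4.9}$$
Comparing $R_hu_0$ with $I_hu'$ then bounds (4.8) by $C(h^{2\tau}+h^s)$. This settles the first method, for which $\|\bar u-P_h\bar u\|\le\|\bar u-R_h\bar u\|$.

For the second method, $P_hf(p)=(f,\lambda_p)/(1,\lambda_p)$ at interior vertices. Let $S_T$ be the patch of elements touching $T$. The Poincaré and Friedrichs inequalities give
$$\|f-P_hf\|_T\le Ch^\sigma|f|_{H^\sigma(S_T)}\tag{4.10}$$
for $\sigma=1$ and $f\in H^1_0(\Omega)$. Hence $\eta_h\le Ch$. If all vertices of $T$ are lattice vertices, then by symmetry $P_h$ reproduces affine functions on $T$, and (4.10) holds for $1\le\sigma\le2$ (Dupont & Scott, 1980).

Under the additional hypotheses, (4.9) and (4.10) give $\|u_0-P_hu_0\|\le Ch^s$. Let $N_h$ be the set of points of $\Omega$ within distance $2h$ of the coarse facets. Then
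$$\|u_1-P_hu_1\|\le C\big(h^{1+\alpha}\|u_1\|_{H^{1+\alpha}(\Omega)}+h\|\nabla u_1\|_{N_h}\big)\le Ch^{3/2}.$$
In the last step we used $\alpha>\frac12$: an $H^\alpha$ extension of $\nabla u_1$ has uniformly bounded $L_2$ traces on hyperplanes, so $\|\nabla u_1\|_{N_h}\le Ch^{1/2}$. $\square$

## 5. Convergence analysis

The two methods are treated together.

### 5.1 Abstract error estimates

We begin with an estimate in the spirit of Falk (1974) and of Section 5.1 of BSG.

**Lemma 5.1.** For every $y_h\in K_h$,
$$\mathcal E_h\le C\Big(\eta_h+\|D_h(y_h-R_h\bar y)\|+\Big(\int(I_h\psi-y_h)\,d\nu\Big)^{1/2}\Big).\tag{5.1}$$

*Proof.* Let $\delta=y_h-\bar y_h\in\mathring V_h$. Since $(\nabla\bar u,\nabla\delta)=-[R_h\bar u,D_h\delta]$, it follows from (3.3) and (2.2) that
$$\begin{aligned}\|\delta\|^2+\beta[D_h\delta,D_h\delta]&\le(y_h-y_d,\delta)+\beta[D_hy_h,D_h\delta]\\&=(y_h-\bar y,\delta)+\beta[D_hy_h+R_h\bar u,D_h\delta]-\int\delta\,d\nu.\end{aligned}$$
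Here $-\delta\le I_h\psi-y_h$. By (4.2) and (4.5),
$$\|y_h-\bar y\|+\|D_hy_h+R_h\bar u\|\le\eta_h+C\|D_h(y_h-R_h\bar y)\|.$$
Young's inequality now bounds $\|D_h\delta\|$ by the right-hand side of (5.1). The triangle inequality gives the same bound for
$$\|D_h(R_h\bar y-\bar y_h)\|=\|\bar u_h-P_h\bar u\|.$$
All four terms of $\mathcal E_h$ are then controlled by (4.5) and the definition of $\eta_h$. $\square$

The next estimate is the key step. The comparison function need only be feasible on $G$, and the corners appear only through $\eta_h$.

**Lemma 5.2.** Let $v_h\in V_h$ satisfy $v_h(p)\le\psi(p)$ at all vertices $p\in G$. Then
$$\mathcal E_h\le C\Big(\eta_h+\|y_0-v_h\|_G+\langle y_0-v_h\rangle_G+\Big(\int(I_h\psi-v_h)\,d\nu\Big)^{1/2}\Big).\tag{5.2}$$

*Proof.* Fix $\theta\in C_c^\infty(G;[0,1])$ with $\theta=1$ near $\mathfrak C$, and set
$$y_h=R_h\bar y+I_h\big(\theta(v_h-R_h\bar y)\big)\in I_hg+\mathring V_h.$$
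On $\{\theta<1\}$ the function $\gamma$ has a positive lower bound, so $R_h\bar y\le\psi$ there by (4.5). At every vertex we thus have $y_h=\theta v_h+(1-\theta)R_h\bar y\le\psi$. Hence $y_h\in K_h$. Moreover, $y_h=v_h$ on $\mathfrak C$.

Since $y_0=\bar y$ near $\bar G$, Galerkin orthogonality gives $\langle v_h-R_h\bar y\rangle_G=\langle v_h-y_0\rangle_G$. By Lemma 4.2,
$$\|D_h(y_h-R_h\bar y)\|\le C\big(\|\bar y-R_h\bar y\|+\|y_0-v_h\|_G+\langle y_0-v_h\rangle_G\big).$$
Inserting $y_h$ in (5.1) gives (5.2). $\square$

### 5.2 Concrete error estimates

**Theorem 5.3.** Let $\Omega$ and the data be as in Section 1. Let $\mathcal T_h$ be quasi-uniform $(d=2,3)$ or graded $(d=2)$. Then both methods satisfy
$$\mathcal E_h\le Ch|\ln h|^{1/2}.\tag{5.3}$$
If (Q) holds, in particular if the $\mathcal T_h$ are uniform refinements of any fixed triangulation of $\Omega$, then
$$\mathcal E_h\le Ch.\tag{5.4}$$

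*Proof.* Given $y_{0,h}\in V_h$, put $\varepsilon_h=\|y_0-y_{0,h}\|_{L_\infty(G)}$ and $v_h=y_{0,h}-\varepsilon_h$. Then $\bar y-2\varepsilon_h\le v_h\le\bar y\le\psi$ on $G$. On $\mathfrak C$, where $\bar y=\psi$, we have
$$I_h\psi-v_h\le I_h\psi-\psi+2\varepsilon_h\le Ch^2+2\varepsilon_h.$$
Lemmas 4.6 and 5.2 give
$$\mathcal E_h\le C\big(h+\varepsilon_h+\varepsilon_h^{1/2}+\langle y_0-y_{0,h}\rangle_G\big).$$

For (5.3) take $y_{0,h}=R_hy_0$, so that the last term vanishes. Lemma 4.3 gives $\|y_0-R_hy_0\|\le Ch^2$, and then (4.6) gives $\varepsilon_h\le Ch^2|\ln h|$. For (5.4) take $y_{0,h}$ from Lemma 4.5. $\square$

**Theorem 5.4.** In the setting of Theorem 5.3, assume (L) and (D$_s$) for some $s\in(1,\frac32]$. For the second method assume also that the $\mathcal T_h$ are uniform refinements of a fixed triangulation of $\Omega$. Then
$$\mathcal E_h\le C(h^s+h^{2\tau}).\tag{5.5}$$

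*Proof.* Take $v_h=I_hy_0$ in Lemma 5.2. We have $\|y_0-v_h\|_G\le Ch^2$ and
$$\int(I_h\psi-v_h)\,d\nu=\int I_h\gamma\,d\nu\le m(h)\le Ch^{2s}.$$
Apply (4.7) with $j=4$ to $y_0*\varrho_h$ and with $j=3$ to $y_0-y_0*\varrho_h$. By (4.1) and (2.4), this gives $\langle y_0-v_h\rangle_G\le Ch^s$. Lemma 4.6 bounds $\eta_h$. $\square$

**Corollary 5.5.** In the setting of Theorem 5.3, let $A\Subset\Omega$ be open. Then
$$|\bar y-\bar y_h|_1\le Ch^\tau+\mathcal E_h,\qquad\|\nabla(\bar y-\bar y_h)\|_A\le Ch+\mathcal E_h,$$
$$\|\bar y-\bar y_h\|_{L_\infty(A)}\le C(h^2|\ln h|+h^{2\tau})+\mathcal E_h.$$

*Proof.* It suffices to estimate $\bar y-R_h\bar y$. The first and third bounds follow from (4.4) and (4.6). For the second, choose $G\supset\bar A$. Lemma 4.1 gives $\|\nabla(R_h\bar y-R_hy_0)\|_A\le Ch^{2\tau}$, and $|y_0-R_hy_0|_1\le Ch$. $\square$

In particular, (5.3) implies (1.3).

## 6. Lower bounds

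In this section $d=2$, the meshes are quasi-uniform and $E=\|\bar u-\bar u_h\|$. All statements hold for both methods. By (4.5) and (5.3), $\bar y_h\to\bar y$ uniformly. The active vertices therefore eventually lie in any given neighbourhood of $\mathfrak C$.

We record three estimates. Comparing $\bar u_h$ with a quasi-interpolant of $\bar u\in H^1_0(\Omega)$ and using an inverse estimate gives
$$h|\bar u-\bar u_h|_1\le CE+o(h).\tag{6.1}$$
For $v\in\mathring V_h$ we have $(\nabla(R_h\bar y-\bar y_h),\nabla v)=(\bar u,v)-[\bar u_h,v]$. Hence (3.2) and (6.1) give
$$|R_h\bar y-\bar y_h|_1\le C(E+h^2).\tag{6.2}$$
Finally, let $\phi\in C_c^\infty(\Omega)$ and let $A$ be the union of the elements meeting its support. Subtract (2.2) from (3.4) with $v=I_h\phi=\phi-(\phi-I_h\phi)$, and integrate by parts in the term containing $\nabla\phi$. With $C$ independent of $\phi$, this gives
$$\Big|\int I_h\phi\,d(\nu_h-\nu)-(\bar y-\bar y_h,I_h\phi)\Big|\le C|\phi|_{H^2(\Omega)}\big(\|\bar u-\bar u_h\|_A+h\|\nabla(\bar u-\bar u_h)\|_A\big).\tag{6.3}$$

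### 6.1 The corner term

Pollution of the Ritz projection is classical (cf. Wahlbin, 1984). We show that it reaches the control.

**Proposition 6.1.** Let $\Omega$ have exactly one reentrant corner, of angle $\omega$, and suppose that $\bar y\notin H^2(\Omega)$. Then $E\ge ch^{2\pi/\omega}$ on every quasi-uniform family of meshes.

*Proof.* Let $\kappa=\pi/\omega$. Let $S\in\mathring E$ be the singular function $r^\kappa\sin(\kappa\vartheta)$ at the corner, multiplied by a cutoff function. Choose a nonzero $\phi\in C_c^\infty(\Omega\setminus\mathfrak C)$ with $\phi\ge0$, and let $\zeta\in\mathring E$ solve $-\Delta\zeta=\phi$. There are constants $c_1,c_2$ such that $\bar y-c_1S$ and $\zeta-c_2S$ belong to $H^2(\Omega)$ (Grisvard, 1985).

By assumption $c_1\ne0$. The maximum principle and Hopf's lemma give $\zeta\ge cS$ near the corner. Since $H^2$ functions are Hölder continuous with every exponent below $1$, also $c_2\neq0$.

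Put $\sigma_h=|S-R_hS|_1$. On a triangle at the corner, $|\nabla S|=\kappa r^{\kappa-1}$ while $|\nabla R_hS|$ is constant. By scaling, $\sigma_h\ge ch^\kappa$. Now (4.3) yields
$$|(\bar y-R_h\bar y,\phi)|\ge|c_1c_2|\sigma_h^2-C(h\sigma_h+h^2)\ge ch^{2\kappa}.$$

On the other hand, the integral in (6.3) vanishes. Since $\bar u\in H^2$ near $\operatorname{supp}\phi$, interpolation and inverse estimates give $h\|\nabla(\bar u-\bar u_h)\|_A\le C(E+h^2)$. Thus $|(\bar y-\bar y_h,I_h\phi)|\le C(E+h^2)$. Together with (6.2) and $\|\phi-I_h\phi\|\le Ch^2$, this gives
$$|(\bar y-R_h\bar y,\phi)|\le C(E+h^2).$$
The claim follows because $\kappa<1$. $\square$

**Example 6.2.** In Example 7.4 of BSG the domain is L-shaped, $\bar y\notin H^2(\Omega)$ and $\mathfrak C$ is a disc. Near $\mathfrak C$ the bound $\psi$ is smooth, and $\gamma$ is piecewise smooth and of class $C^2$. Hence (D$_{3/2}$) holds. On square grids cut by parallel diagonals, Theorem 5.4 with $\tau=\frac23$ and Proposition 6.1 give
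$$ch^{4/3}\le\|\bar u-\bar u_h\|\le Ch^{4/3}.$$
The order $\frac32$ observed in Table 3 of BSG therefore cannot persist as $h\to0$.

### 6.2 Order one on uniform meshes

From now on $\Omega$ is a square. The mesh is obtained from a grid of squares of side $k\simeq h$ by cutting each square along one diagonal. We need a discrete $H^2$ estimate.

**Lemma 6.3.** Let $U'\Subset U\Subset\Omega$ and $Z\in V_h$. There is $F\in L_2(\Omega)$ with $\|F\|\le C(\|Z\|_U+\langle Z\rangle_U)$ such that
$$\inf_{P\text{ affine}}\|Z-P\|_{L_\infty(Q)}\le C\ell\|F\|_Q\tag{6.4}$$
for every square $Q\subset U'$ of side $\ell$ that is a union of grid squares.

*Proof.* Let $Z_0=I_h(\theta Z)$, where $\theta\in C_c^\infty(U)$ equals $1$ near $\overline{U'}$. As in Section 4.2 of BSG, let $\zeta\in H^2(\Omega)\cap H^1_0(\Omega)$ solve $\Delta\zeta=D_hZ_0$, with the operator $D_h$ of the first method. Then $Z_0=R_h\zeta$, so $\|Z_0-I_h\zeta\|\le Ch^2\|\zeta\|_{H^2(\Omega)}$.

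Put $F=|\nabla^2\zeta|+h^{-2}|Z_0-I_h\zeta|$. Lemma 4.2 bounds $\|F\|$. Estimate (6.4) follows from the scaled Sobolev inequality for $\zeta$ and the inverse estimate $\|Z_0-I_h\zeta\|_{L_\infty(Q)}\le Ch^{-1}\|Z_0-I_h\zeta\|_Q$. $\square$

**Proposition 6.4.** Let $\Omega=(-1,1)^2$, $\beta=1$, $g=0$ and $\psi=1$. There is $y_d\in L_\infty(\Omega)$ such that $E\ge ch$ on the meshes with $k=4^{-j}$ and parallel diagonals.

*Proof.* Put $t=x_2-\frac13$ and $\Sigma=\{t=0,\ |x_1|\le\frac12\}$. Choose $\gamma\ge0$ vanishing exactly on $\Sigma$, smooth off $\Sigma$, equal to $1$ near $\partial\Omega$, and of the form
$$\gamma=t^2+a(x_1)|t|^3+b(x_1)\qquad\text{near }\Sigma.$$
Here $a,b\ge0$ are smooth, $a\not\equiv0$ is supported in $(-\frac12,\frac12)$, and $b$ vanishes exactly on $[-\frac12,\frac12]$. Then $\Delta^2\gamma=\nu+f$ with $\nu=12a\,dx_1|_\Sigma$ and $f$ bounded. By (2.2), $\bar y=1-\gamma$ is optimal for $y_d=\bar y-f$.

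Suppose that $E=o(h)$ along a subsequence, and put $Z=I_h\bar y-\bar y_h$. Fix open sets with $\Sigma\subset U'\Subset U\Subset\Omega$. By (4.4) and (6.2), $\|Z\|+\|\bar y-\bar y_h\|=o(h)$. By (4.2),
$$\langle Z\rangle_U\le\langle\bar y-I_h\bar y\rangle_U+C\|\bar u-P_h\bar u\|+CE.$$
The first two terms are $o(h)$ by density. Indeed, (4.7) and (4.10) bound them by $Ch\|\bar y\|_{H^3(\Omega)}$ and $Ch|\bar u|_1$, and give $O(h^2)$ for functions in $C_c^\infty(\Omega)$. Lemmas 4.1 and 6.3 now give $\|\nabla Z\|_{U'}+\|F\|=o(h)$.

Let $Z'(p)=(Z(p-ke_2)-Z(p))/k$, where $e_2=(0,1)$. For neighbouring vertices $p,p'$, (6.4) gives $|Z'(p)-Z'(p')|\le C\|F\|_Q$, where $Q\subset U'$ is the square of side $4k$ centred at $p$. Fix $\theta\in C_c^\infty(U')$ equal to $1$ near $\Sigma$, and let $v\in\mathring V_h$ have the nodal values $\theta|Z'|$. Summing squared differences over the edges gives
$$|v|_1\le C(\|F\|+\|\nabla Z\|_{U'})=o(h).$$
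Since $|\bar u_h|_1\le C$ by (6.1), equation (3.4) yields $\int|Z'|\,d\nu_h=o(h)$.

At the vertices, $t\in k(\mathbb Z-\frac13)$ and $\gamma+Z\ge0$, with equality at the active ones. At an active vertex $p$ with $t\ge2k/3$ it follows that
$$Z'(p)\ge\frac{\gamma(p)-\gamma(p-ke_2)}k\ge2t-k\ge\frac13\Big(t+\frac k3\Big).$$
At all other active vertices $t+k/3\le0$. Hence
$$\int(t+k/3)\,d\nu_h\le3\int|Z'|\,d\nu_h=o(h).$$
But (6.1) and (6.3), with $\phi=\theta t$ and $\phi=\theta$, give $\int t\,d\nu_h=o(h)$ and $\nu_h(\Omega)\to\nu(\Omega)>0$. This is a contradiction. $\square$

### 6.3 The logarithm on quasi-uniform meshes

We use the data of Example 7.1 of BSG. There $\Omega=(-4,4)^2$ and $\mathfrak C$ is the closed unit disc. In the open disc, $\bar y=\psi=|x|^2-1$, $\bar u=-4$ and $d\nu=2\,dx$. Condition (D$_{3/2}$) holds as in Example 6.2, so $E\le Ch^{3/2}$ if all diagonals are parallel.

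Irregular vertices are known to produce logarithms in pointwise errors (cf. Kopteva, 2019). We place many of them in the contact set.

**Proposition 6.5.** For these data and $k=2^{-j}$, the diagonals can be chosen so that $E\ge ch|\ln h|^{1/2}$.

*Proof.* Let $\ell$ be a power of $2$ with $\ell^4\simeq k^2|\ln k|$. Divide $\Omega$ into blocks of side $\ell$, coloured like a chessboard. Use diagonals of slope $1$ in the black blocks and of slope $-1$ in the white ones.

An interior vertex $p$ then belongs to $6+2\epsilon_p$ triangles, where $\epsilon_p=\pm1$ alternately at the block corners and $\epsilon_p=0$ elsewhere. For $v\in V_h$ we have
$$(1,\lambda_p)=k^2\Big(1+\frac{\epsilon_p}3\Big),\qquad-(\nabla v,\nabla\lambda_p)=Lv(p):=\sum_{|p'-p|=k}(v(p')-v(p)).$$
Let $U=(-\frac12,\frac12)^2$ and $U'=(-\frac14,\frac14)^2$. The function $W=I_h\psi-\bar y_h\ge0$ satisfies
$$LW(p)=-\tfrac43\epsilon_pk^2+[\bar u_h+4,\lambda_p]\qquad(p\in U).\tag{6.5}$$

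We remove the point sources in (6.5). Let $\mathfrak a$ be the potential kernel of $\mathbb Z^2$, normalized so that $\mathfrak a(0)=0$ and its five-point Laplacian is the Kronecker delta $\delta_0$. It satisfies
$$\mathfrak a(x)=\tfrac1{2\pi}\ln|x|+c_0+O(|x|^{-2})$$
(Lawler & Limic, 2010, Theorem 4.4.4). Fix $\theta\in C_c^\infty(B(0,\frac18);[0,1])$ equal to $1$ near $0$, and define on $k\mathbb Z^2$
$$\Phi(x)=\theta(x/\ell)\big(\mathfrak a(x/k)-\tfrac1{2\pi}\ln(\ell/k)\big).$$
For $|x|\simeq\ell$, $\Phi$ differs from a fixed smooth function of $x/\ell$ by $O(k^2/\ell^2)$. Hence $L\Phi=\delta_0+O(k^2/\ell^2)$. Also $|\Phi|\le C|\ln k|$.

Let $Z\in V_h$ have the nodal values
$$Z=W+\tfrac43k^2\sum_p\epsilon_p\Phi(\cdot-p).$$
By (4.1) and (6.5), $\langle Z\rangle_U\le C(E+k^2/\ell^2)$. By (4.4) and (6.2), $\|Z\|_U\le C(E+k^2|\ln k|)$. The function $F$ of Lemma 6.3 therefore satisfies $\|F\|\le C(E+k)$. Moreover,
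$$Z(p)\ge\tfrac2{3\pi}k^2\ln(\ell/k)\ge c\ell^4\qquad\text{if }\epsilon_p=-1.\tag{6.6}$$

Consider a block $Q$ with centre $x_Q$ whose concentric triple $Q^*$ lies in $U'$. Let $B=B(x_Q,\ell/4)$. There are two cases.

Suppose that $B$ contains an active vertex. At that vertex $Z=W=0$. It lies in the convex hull of the vertices of $Q^*$ with $\epsilon_p=-1$. By (6.6), every affine function differs from $Z$ by at least $c\ell^4$ somewhere on $Q^*$. So (6.4) gives $\|F\|_{Q^*}\ge c\ell^3$.

Suppose that $B$ contains no active vertex. Apply (6.3) with $\phi=\theta((\cdot-x_Q)/\ell)$, for which $|\phi|_{H^2(\Omega)}\le C/\ell$. Since $\bar u$ is constant on $Q$, the inverse estimate applies to $\bar u-\bar u_h$, and we get
$$c\ell^2\le\int I_h\phi\,d\nu\le C\ell^{-1}\|\bar u-\bar u_h\|_Q+\ell^2\|\bar y-\bar y_h\|_{L_\infty(\Omega)}.$$
The last term is $o(\ell^2)$, so $\|\bar u-\bar u_h\|_Q\ge c\ell^3$.

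There are at least $c\ell^{-2}$ such blocks, and their triples have bounded overlap. Squaring and summing gives
$$c\ell^2\le\|F\|+E\le C(E+k).$$
Since $\ell^2\simeq k|\ln k|^{1/2}$, the claim follows. $\square$

## 7. Concluding remarks

For both $P_1$ methods, reentrant corners and edges contribute $h^{2\tau}$ to the error of the control, where (1.3) allowed $h^\tau$. Since $2\tau>1$, uniform refinement of any triangulation gives a first order control in two and three dimensions. The logarithm in (5.3) is caused by the mesh near the contact set: for the same data, the choice of diagonals can change the error from $O(h^{3/2})$ to exactly the order $h|\ln h|^{1/2}$.

Orders above one need an assumption such as (D$_s$), as Proposition 6.4 shows. Our lower bounds concern the control in two dimensions. We make no claim of sharpness for the estimates of the state or for the term $h^s$ in (5.5). The analysis uses $\psi>g$ on $\partial\Omega$ and does not cover contact sets that reach the boundary.
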